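\documentclass[12pt]{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Ee}{{\rm E}}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\R}{\mathbb R}
\newcommand{\Hh}{{\cal H}}
\newcommand{\ov}{{\rm ov}}
\newcommand{\CV}{{\rm CV}}
\newcommand{\UACV}{{\rm UACV}}
\newcommand{\be}{\mathbf e}

\title{Threshold models with any number of levels: asymptotic distribution and approximate cross-validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf ABSTRACT.}
A threshold (cumulative link) model has one intercept for each gap between observed values of the response, so it may have as many parameters as observations. We prove that the maximum likelihood estimator of its regression coefficients is nevertheless asymptotically linear, with a remainder of order $1/n$ up to a power of $\log n$, uniformly in the number of levels. The response may be binary, ordinal, a count, continuous or mixed. Its tails are not truncated, and the model need not be true. We assume bounded covariates of fixed dimension, a smooth log-concave link (logit, probit and both log-log links qualify), and a quantitative absence of separation. Sandwich intervals are then uniformly valid where the asymptotic variance is bounded away from zero. If the model is true, the estimator is semiparametrically efficient, and the usual Wald and likelihood ratio tests are uniformly valid. The proof rests on a deterministic expansion of the leave-one-out estimators, in which the terms that grow with the number of levels cancel. For the logit and probit links, this expansion also shows that the universal approximate cross-validation criterion (UACV) for a weighted continuous ranked probability score has error $n^{-2+o(1)}$, whatever the number of levels. It further yields a tracking interval for comparing the best approximations in two threshold models, when the variance of the comparison is bounded away from zero.

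\section{Introduction}

The threshold model \citep{McC80} is the usual regression model for an ordered response. Its maximum likelihood estimator (MLE) has one intercept for each gap between consecutive observed values. With a few levels this is a regular parametric problem. The same estimator is also applied to long scores, counts and continuous measurements \citep{Liu17}, and the number of parameters is then of any order up to the sample size. \citet{Com12} asked whether a response with many levels is better served by a threshold model or by a continuous approximation. They proposed the criterion UACV, which extends the approximation of \citet{Sto77} to an assessment loss different from the estimating loss, together with a tracking interval in the spirit of \citet{Vuo89}. Their argument keeps the number of parameters fixed. It does not cover samples in which many levels are seen once or twice. This is where the choice matters most, and where a bias of the type described by \citet{Ney48} might be feared.

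In that situation the distribution of the MLE itself is only partly known. The theory of transformation models for censored data \citep{Mur97,Zen07}, including its extension to misspecified frailty models \citep{Kos04}, stops the observation at a time where the transformation is finite. \citet{Li23} proved consistency and asymptotic normality for a continuous response in a well specified model, after collapsing the responses outside a fixed interval into two end categories. The unbounded transformation prevented a treatment of the unmodified estimator. The proportional hazards model has its own theory, through partial likelihood \citep{Bai84}. Other results concern the rank likelihood. \citet{Bic97} studied its local asymptotic normality, and \citet{Hof26} obtained efficiency of rank-based estimators in the probit model for a continuous and for a binary response. To our knowledge, no earlier result covers the ordinary MLE uniformly from two levels to a continuum.

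The aim of this paper is to give such a result. We assume independent and identically distributed observations, bounded covariates of fixed dimension, a link satisfying condition (L) below, and a lower bound on an overlap coefficient that measures the absence of separation. Nothing else is assumed about the true distribution. The main result, Theorem \ref{th-main}, is a linear expansion of the MLE whose error bound does not involve the number or the probabilities of the levels. It comes from differentiating the fit twice with respect to the weights of the observations. A level of probability $m$ contributes terms of order $1/m$ to the second derivative. Bounded separately, these terms would allow a bias of order $L/n$ for $L$ levels. We show that they cancel exactly.

Several tools are classical. Concavity of the loglikelihood is due to \citet{Bur81} and \citet{Pra81}. Differentiation in the weights is the infinitesimal jackknife of \citet{Jae72}; see \citet{Gio19} for higher orders. The passage from second differences to normality follows \citet{Efr81} and \citet{Zwe84}, and related stability arguments were used for cross-validation by \citet{Aus20} and \citet{Bay20}.

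Section 2 presents the model and bounds its fit. Section 3 derives the approximation of the leave-one-out estimators. Section 4 gives the asymptotic distribution. Section 5 treats three particular cases: a well specified model, assessment by the continuous ranked probability score (CRPS), and the tracking interval. Section 6 concludes.

\section{The threshold model with any number of levels}

\subsection{The estimator and the assumptions}\label{s-model}

The observations $O_i=(X_i,Y_i)$, $i=1,\ldots,n$, are independent with distribution $P$, and $\Pn$ is their empirical distribution. Here $Y\in\R$ and $X\in\R^d$, scaled so that $|X|\le1$. The threshold model is
$$\Pr(Y\le y\mid X=x)=F\{c(y)-\beta^Tx\},$$
where $c$ is nondecreasing with values in $[-\infty,\infty]$. The distribution function $F$ has a positive density $f$ of class $C^3$. With $s=-f'/f$, we assume throughout that for some constant $C_F$,
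\begin{equation}\tag{L} s'>0,\qquad |s'|+|s''|\le C_F(1+|s|).\end{equation}
This holds for the logit link ($s=2F-1$), the probit link ($s(z)=z$), the complementary log-log link ($s(z)=\exp(z)-1$) and its reflection.

For two independent observations from $P$, define the overlap
\begin{equation}\label{overlap}
\ov(P)=\min_{|e|=1}\Ee\big[\{e^T(X_1-X_2)\}_+\,1_{Y_1<Y_2}\big].
\end{equation}
It vanishes exactly when some nonzero linear combination of the covariates orders the responses without any discordant pair. Fix $\epsilon\in(0,1/2)$. Our assumption on $P$ will be $\ov(P)\ge\epsilon$. The letter $C$ denotes positive constants that depend only on $(F,d,\epsilon)$ and may change at each occurrence. The same holds for $n_0$.

It is convenient to fit the model to any distribution $W$ with $|X|\le 1$ under which $Y$ takes finitely many values $y_1<\dots<y_L$, called levels. Their probabilities are $m_k>0$. Put
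$$t_k=m_1+\dots+m_k,\qquad \tau_k=\min(t_k,1-t_k).$$
The parameter is $\theta=(\beta,c_1,\ldots,c_{L-1})$, with $-\infty=c_0<c_1<\dots<c_L=\infty$. The loglikelihood of an observation $o=(x,y_k)$ is
$$\ell_o(\theta)=\log\{F(b)-F(a)\},\qquad a=c_{k-1}-\beta^Tx,\quad b=c_k-\beta^Tx .$$
We write $Wg$ for the integral of $g$, and $W_kg$ for its integral over $\{Y=y_k\}$. The fit $\theta(W)$ maximizes $W\ell(\theta)$, and the MLE is $\hat\theta=\theta(\Pn)$. We set $c(y)=c_k$, where $k$ is the number of levels not exceeding $y$. The profile loglikelihood, relative to the model without covariates, is
$$G_\beta(W)=\max_cW\ell(\beta,c)-\sum_km_k\log m_k .$$

We study three kinds of {\it summaries} $T(W)$ of the fit:
\begin{enumerate}
\item[(a)] a regression coefficient $e^T\beta$, with $|e|\le1$;
\item[(b)] a fitted probability $F\{c(y)-\beta^Tx\}$, with $|x|\le1$;
\item[(c)] the gain $G(W)=\max_\beta G_\beta(W)$, or $G_\beta(W)$ for a fixed $|\beta|\le C$.
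\end{enumerate}
A value $y$ is {\it central} for a distribution if $\epsilon\le\Pr(Y\le y)\le1-\epsilon$. A distribution is {\it $\epsilon$-admissible} for $T$ if its overlap is at least $\epsilon$ and, in case (b), $y$ is central. Error bounds involve the factor $K_n=C(\log n)^C$.

All the results also have an {\it unrestricted version} when $s'$ is bounded, as for the logit and probit links. In that version $y$ is arbitrary in (b), admissibility concerns the overlap only, and $K_n=\exp(C\sqrt{\log n})$. In both versions $K_n=n^{o(1)}$, and no observation is modified or discarded.

\subsection{The estimating function and its Hessian}

Let $z_0$ be the zero of $s$. Condition (L) implies
\begin{equation}\label{link}
\begin{gathered}
f(z)\le C\exp(-|z|/C),\qquad f\ge\min(F,1-F)/C,\\
1+|s(z+h)|\le\exp(C|h|)\{1+|s(z)|\},\qquad |z|+|s(z)|\le C\{1+|\log f(z)|\}.
\end{gathered}
\end{equation}
The first two bounds follow from log-concavity, and the third from Gronwall's inequality. For the last one, use the first bound for $|z|$, and integrate $s$ over the unit interval next to $z$ on the side of $z_0$. Condition (L) is invariant under reflection, so each statement about the left tail has a counterpart on the right.

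For $a<b$, not both infinite, put
$$A=\frac{f(a)}{F(b)-F(a)},\qquad B=\frac{f(b)}{F(b)-F(a)},\qquad r=A-B .$$
Then $r$ is the mean of $s$ under $f$ conditioned on $(a,b)$, and it increases with both endpoints. Let $\alpha=A\{r-s(a)\}$ and $\gamma=B\{s(b)-r\}$. They are positive at a finite endpoint, and are set to zero at an infinite one. We have $\partial_a\ell=-A$, $\partial_b\ell=B$ and
\begin{equation}\label{derAB}
\begin{aligned}
\partial_aA&=A\{A-s(a)\}=\alpha+AB,&\qquad \partial_bA&=-AB,\\
\partial_bB&=-B\{B+s(b)\}=-\gamma-AB,& \partial_aB&=AB .
\end{aligned}
\end{equation}
Let $\Hh=-W\nabla^2\ell$. For a direction $u=(u_\beta,u_1,\ldots,u_{L-1})$, these formulas give
\begin{equation}\label{hess}
u^T\Hh u=\sum_kW_k\big\{AB(u_k-u_{k-1})^2+\alpha(u_{k-1}-u_\beta^Tx)^2+\gamma(u_k-u_\beta^Tx)^2\big\}.
\end{equation}
Here and below, terms attached to an infinite threshold are omitted. The block $H$ of $\Hh$ that corresponds to the thresholds is tridiagonal:
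\begin{equation}\label{tri}
(Hu)_k=\kappa_k(u_k-u_{k-1})-\kappa_{k+1}(u_{k+1}-u_k)+\mu_ku_k,
\end{equation}
where $\kappa_k=W_k(AB)$, $\kappa_1=\kappa_L=0$, and $\mu_k=W_k\gamma+W_{k+1}\alpha>0$.

Let $\delta=\min(1,b-a)$. For any fixed $C_0$, with $C$ now depending also on $C_0$,
\begin{align}
&B\ge1/(C\delta)\ \text{ if } b\le C_0,\qquad A\ge1/(C\delta)\ \text{ if } a\ge-C_0,\label{lowAB}\\
&\alpha\ge A\delta/C\ \text{ and }\ \gamma\ge B\delta/C\quad\text{ if } a\le C_0\text{ and } b\ge-C_0.\label{lowag}
\end{align}
Indeed, if $b\le C_0$, then $B\ge f(b)/F(b)\ge f(C_0)/F(C_0)$, and $f\le Cf(b)$ on $(-\infty,b]$. This proves (\ref{lowAB}). For (\ref{lowag}), suppose first that $a\ge-C_0-2$. Then $r(a,b)\ge r(a,a+\delta)\ge s(a)+\delta/C$, because $f$ and $s'$ are bounded above and below on compact sets. If $-\infty<a<-C_0-2$, the interval $(-C_0-1,-C_0)$ has conditional probability at least $1/C$, and $s-s(a)\ge1/C$ on it. The bound for $\gamma$ follows by reflection.

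\subsection{Bounds on the fit}

Until the end of Section \ref{s-weights}, $W$ has finitely many levels and $\ov(W)\ge\epsilon$. In particular $L\ge2$. For fixed $\beta$, the function $W\ell$ is strictly concave in the thresholds and tends to $-\infty$ at the boundary of their domain. Its unique maximizer satisfies
\begin{equation}\label{score}
W_kB=W_{k+1}A=:q_k,\qquad k=1,\ldots,L-1.
\end{equation}

\begin{lemma}\label{l-beta}
The maximum of $G_\beta(W)$ is attained, and every maximizer satisfies $|\beta|\le C$.
\end{lemma}

\begin{proof}
Choose $h=1/C$ such that $f(z)\le C\exp(-2h|z|)$. Let $D_o$ be the distance from $\beta^Tx$ to $[c_{k-1},c_k]$. Then
$$\exp(\ell_o)\le C\exp(-hD_o)\,p_k,\qquad p_k=\int_{c_{k-1}}^{c_k}\exp\{-h(|z|-|\beta|)_+\}\,dz,$$
and $\sum_kp_k\le C(1+|\beta|)$. If $Y_1<Y_2$, then $\beta^T(X_1-X_2)\le D_{O_1}+D_{O_2}$. Hence $2WD\ge\epsilon|\beta|$. Jensen's inequality, applied to $\sum_km_k\log(p_k/m_k)$, gives
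$$G_\beta(W)\le\log\{C(1+|\beta|)\}-h\epsilon|\beta|/2 .$$
The result follows because $G_\beta$ is concave in $\beta$ and $G_0=0$.
\end{proof}

From now on $|\beta|\le R$, where the constant $R$ exceeds the bound of Lemma \ref{l-beta} by at least one, and the thresholds solve (\ref{score}).

\begin{lemma}\label{l-comp}
For $1\le k<L$, $|c_k-F^{-1}(t_k)|\le R$.
\end{lemma}

\begin{proof}
Write $\bar c_k=F^{-1}(t_k)$. Suppose that $D=\max_k(c_k-\bar c_k)>R$, and let $k$ attain the maximum. By (\ref{derAB}), $B$ increases with $a$ and decreases strictly when both endpoints are shifted to the right. For $|\eta|\le R$ this gives
$$B(c_{k-1}-\eta,c_k-\eta)\le B(\bar c_{k-1}+D-\eta,\bar c_k+D-\eta)<f(\bar c_k)/m_k .$$
In the same way $A(c_k-\eta,c_{k+1}-\eta)>f(\bar c_k)/m_{k+1}$. Thus $W_kB<W_{k+1}A$, which contradicts (\ref{score}). The lower bound follows by reflection.
\end{proof}

Put
$$\Lambda=1+\log\{1/\min(m_1,m_L)\},\qquad \Delta_k=c_k-c_{k-1},\qquad \delta_k=\min(1,\Delta_k).$$
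The letter $K$ denotes a quantity of the form $C\Lambda^C$, which may change at each occurrence. By Lemma \ref{l-comp}, the interval $[\bar c_1-2R-1,\bar c_{L-1}+2R+1]$ contains all the finite endpoints $a,b$ with a margin of one. By (\ref{link}) and (L), the functions $|z|$, $|\log f|$, $|s|$, $|s'|$ and $|s''|$ are bounded on it by some $K_0=C\Lambda\ge6$. In particular $\sum_k\delta_k\le K$.

Call level $k$ {\it narrow} if $\Delta_k\le1/K_0$, and {\it wide} otherwise. The two extreme levels are wide. Within the interval above, $f$ varies by a factor less than 3 over a distance $1/K_0$. Therefore
\begin{equation}\label{narrowwide}
\begin{array}{ll}
\text{on a narrow level:}& A\Delta_k,\ B\Delta_k\in[1/3,3],\quad A,B\ge2,\quad A,B=1/\Delta_k+O(K);\\[2pt]
\text{on a wide level:}& A,B\le3K_0,\quad \delta_k\ge 1/K_0.
\end{array}
\end{equation}
On every level $|r|\le K$, $\alpha\le KA\delta_k$ and $\gamma\le KB\delta_k$. For the last two bounds, use $s'\le K_0$ if $\Delta_k\le1$, and $|r|+|s|\le K$ otherwise.

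The profile information $I=I(\beta,W)$ is the Schur complement of $H$ in $\Hh$. Thus $e^TIe$ is the minimum of (\ref{hess}) subject to $u_\beta=e$.

\begin{lemma}\label{l-flux}
For $1\le k<L$, $\tau_k/C\le q_k\le K\tau_k$. The eigenvalues of $I$ are at least $1/C$.
\end{lemma}

\begin{proof}
Summing (\ref{score}) gives $q_k=-\sum_{l\le k}W_lr=\sum_{l>k}W_lr$, and hence the upper bound. Let $C_1=R+|z_0|+1$. If $c_k\le-C_1$, then $r\le s(z_0-1)<0$ on the levels up to $k$, so $q_k\ge t_k/C$. The case $c_k\ge C_1$ is symmetric.

If $|c_k|<C_1$, let $j\le k$ be the first index with $c_j>-C_1$. By (\ref{lowAB}), $q_j\ge m_j/C$. If $j>1$, we also have $q_j\ge q_{j-1}/C\ge t_{j-1}/C$, since $B/A=f(b)/f(a)\ge1/C$ on level $j$. So $q_j\ge t_j/C\ge1/C$, by Lemma \ref{l-comp}. For $j<l\le k$, the same ratio gives $q_l\ge\exp(-C\Delta_l)q_{l-1}$. Hence $q_k\ge1/C$.

Now let $u_\beta=e$ with $|e|=1$, and put ${\cal E}=u^T\Hh u$. The thresholds with $\tau_l\ge\epsilon/8$ are consecutive and lie in $[-C,C]$. Between two neighbours among them, (\ref{lowAB}) gives $\kappa_{l+1}\ge q_l/(C\delta_{l+1})\ge1/(C\delta_{l+1})$. By the Cauchy--Schwarz inequality, $u_l$ varies by at most $C\sqrt{\cal E}$ over these thresholds.

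Consider two observations with levels $k<k'$ such that $t_k\ge\epsilon/8$ and $1-t_{k'-1}\ge\epsilon/8$. The thresholds $k$ and $k'-1$ are both of the above kind, so
$$e^T(x-x')\le|e^Tx-u_k|+C\sqrt{\cal E}+|u_{k'-1}-e^Tx'| .$$
By (\ref{lowAB}) and (\ref{lowag}), the first observation has $\gamma\ge1/C$ and the second has $\alpha\ge1/C$. In view of (\ref{hess}), such pairs contribute at most $C\sqrt{\cal E}$ to the expectation in (\ref{overlap}). The other pairs with $k<k'$ have probability at most $\epsilon/4$ and contribute at most $\epsilon/2$. Hence ${\cal E}\ge1/C$.
\end{proof}

The fit is therefore unique, and $\Hh$ is invertible. We also obtain
\begin{equation}\label{scales}
\begin{gathered}
\mu_l\le K\tau_l(\delta_l+\delta_{l+1});\\
\text{on a narrow level, }\tau_{k-1},\ \tau_k,\ m_k/\Delta_k\text{ and }\kappa_k\Delta_k\text{ agree within a factor }K.
\end{gathered}
\end{equation}

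\section{Approximation of the leave-one-out estimators}

\subsection{The inverse of the Hessian}

For a direction $u$, define the slope $u_k'=(u_k-u_{k-1})/\Delta_k$ on narrow levels, and $u_k'=0$ on wide levels. For $\rho\in\{0,1/2\}$ let
$$\|u\|_\rho=|u_\beta|+\max_{l<L}\tau_l^\rho(|u_l|+|u_l'|).$$
A vector of $\R^{L-1}$ is identified with a direction having $u_\beta=0$, and $\be_l$ denotes its $l$th coordinate vector. For a narrow level $k$, let $S_k=\{l\le k-1\}$ if $t_{k-1}\le1/2$, and $S_k=\{l\ge k\}$ otherwise. These are the thresholds on the tail side of the level. By (\ref{scales}),
\begin{equation}\label{outer}
\tau_l\le K\tau_k\qquad\text{for } l\in S_k .
\end{equation}

\begin{lemma}\label{l-green}
For $\chi\in\R^{L-1}$ and $\rho\in\{0,1/2\}$, $\ \|H^{-1}\chi\|_\rho\le K\sum_l|\chi_l|\,\tau_l^{\rho-1}$.
\end{lemma}

\begin{proof}
We first show that $\tau_ku_k^2\le Ku^THu$ for all $u$, which means that $(H^{-1})_{kk}\le K/\tau_k$. By reflection we may assume that $c_k\le0$. Let $J=\{l\ge k:c_l\le1\}$. Lemmas \ref{l-comp} and \ref{l-flux} give $q_l\ge\tau_k/C$ on $J$. By (\ref{lowAB}), $\kappa_{l+1}\ge\tau_k/(C\delta_{l+1})$ when $l,l+1\in J$. Hence $(u_l-u_k)^2\le Ku^THu/\tau_k$ on $J$.

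The intervals $(c_l,c_{l+1}]$ with $l\in J$ and $c_{l+1}\ge0$ cover $(0,1]$, so their $\delta_{l+1}$ sum to at least one. By (\ref{lowag}), $\mu_l\ge q_l\delta_{l+1}/C$ for these $l$. Thus $\sum_{J}\mu_l\ge\tau_k/C$, and $\min_Ju_l^2\le Cu^THu/\tau_k$. The claim follows.

By linearity it is enough to treat $u=H^{-1}\be_j$. The maximum principle for (\ref{tri}) gives $0\le(H^{-1})_{lj}\le(H^{-1})_{jj}$. Since $H$ is symmetric,
$$0\le u_l\le K/\max(\tau_l,\tau_j)\le K\tau_l^{-\rho}\tau_j^{\rho-1}.$$
For a narrow level $k$, sum the equations $Hu=\be_j$ over $S_k$. With (\ref{scales}) and (\ref{outer}) this gives
$$\kappa_k|u_k-u_{k-1}|\le1_{j\in S_k}+\sum_{l\in S_k}\mu_lu_l\le K(\tau_k/\tau_j)^{1-\rho}.$$
The left side is at least $\tau_k|u_k'|/K$, which bounds the slope.
\end{proof}

By (\ref{hess}), the mixed block of $\Hh$ is $-\Gamma$, where row $l$ of $\Gamma$ is $W_l(\gamma x^T)+W_{l+1}(\alpha x^T)$. This row has norm at most $\mu_l$. Lemma \ref{l-green} and (\ref{scales}) therefore bound the least favourable direction:
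\begin{equation}\label{lfd}
h^e:=(e,H^{-1}\Gamma e)\quad\text{satisfies}\quad\|h^e\|_0\le K|e|.
\end{equation}
For a vector $\chi=(\chi_\beta,\chi_c)$, block inversion gives
\begin{equation}\label{block}
\Hh^{-1}\chi=(0,H^{-1}\chi_c)+h^{e},\qquad e=I^{-1}(\chi_\beta+\Gamma^TH^{-1}\chi_c).
\end{equation}
In particular $|e|\le C\max_{|e'|=1}|\chi^Th^{e'}|$.

\subsection{Derivatives with respect to the weights}\label{s-weights}

For an observation $o$ at level $k$, with its values $A_o$ and $B_o$, define
$$|u|_o^2=|u_\beta|^2+(A_o\wedge1)u_{k-1}^2+(B_o\wedge1)u_k^2 .$$
The derivatives of the loglikelihood split into a singular part and a remainder:
\begin{equation}\label{split}
\begin{aligned}
\nabla\ell_o[u]&=u_k'+O(K|u|_o),\\
\nabla^2\ell_o[u,v]&=-u_k'v_k'+O(K|u|_o|v|_o),\\
\nabla^3\ell_o[g,u,v]&=2g_k'u_k'v_k'+O(K\|g\|_0|u|_o|v|_o).
\end{aligned}
\end{equation}
To see this on a narrow level, write $\ell_o=\log\Delta_k+\log\int_0^1f\{(1-t)a+tb\}\,dt$. The first term gives the singular parts. The partial derivatives of the second, of orders one to three, are $O(K)$ because $s,s',s''$ are. On a wide level, (\ref{derAB}) and (\ref{narrowwide}) show that these derivatives of $\ell$ are $O(KA)$ if taken in $a$ only, $O(KB)$ if taken in $b$ only, and $O(KAB)$ if mixed. There we also have $A\le K(A\wedge1)$ and $B\le K(B\wedge1)$, which gives (\ref{split}).

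Define the {\it leverage} of $o$ by
$$\lambda_o=\frac1{\pi_k}+\frac{A_o\wedge1}{\tau_{k-1}}+\frac{B_o\wedge1}{\tau_k},\qquad \pi_k=\min(t_k,1-t_{k-1}).$$
Comparison with an integral gives $\sum_km_k/\pi_k\le2\Lambda$. By (\ref{narrowwide}), $A\wedge1\le K\delta_kA$, so $W_k(A\wedge1)\le K\delta_k\tau_{k-1}$, and similarly for $B$. Hence
\begin{equation}\label{meanlev}
\lambda_o\ge1,\qquad W\lambda\le K .
\end{equation}

Extend summaries and leverages to finite positive measures by normalizing the measure. For $o$ at one of the levels of $W$, let $\partial_o$ denote the derivative with respect to a mass added at $o$. By the implicit function theorem the fit is twice continuously differentiable in such masses, and $\partial_o\theta=u^o:=\Hh^{-1}\nabla\ell_o$. For the summary $G_\beta$, in which $\beta$ is held fixed, take instead $u^o=(0,H^{-1}\nabla_c\ell_o)$. The next lemma isolates the only large slope of $u^o$.

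\begin{lemma}\label{l-resp}
Let $o$ be at level $k$ and $u=u^o$. Put $\tilde u_l=u_l'-1_{l=k}/m_k$ on narrow levels, and $\tilde u_l=0$ on wide levels. Then $|u_\beta|\le K$, and for $\rho\in\{0,1/2\}$,
$$\max_{l<L}\tau_l^\rho(|u_l|+|\tilde u_l|)\le K\lambda_o^{1-\rho}.$$
\end{lemma}

\begin{proof}
By (\ref{lfd}) and (\ref{split}), $|\nabla\ell_o[h^{e'}]|\le K$ for $|e'|=1$. The term $h^e$ in (\ref{block}) therefore has $\|h^e\|_0\le K$. It remains to treat $H^{-1}\nabla_c\ell_o$, where $\nabla_c\ell_o=B_o\be_k-A_o\be_{k-1}$. On a wide level, Lemma \ref{l-green} applies directly, because $A_o,B_o\le K$.

On a narrow level, let $z$ be the vector that is constant on $S_k$, is zero elsewhere, and satisfies $z_k-z_{k-1}=\Delta_k/m_k$. Then $z_l'=1_{l=k}/m_k$. By (\ref{scales}) and (\ref{outer}), $\tau_l^\rho|z_l|\le K\tau_k^{\rho-1}$. Moreover,
$$Hz=\frac{\kappa_k\Delta_k}{m_k}(\be_k-\be_{k-1})+(\mu_lz_l)_l .$$
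By (\ref{narrowwide}), each of $A_o$, $B_o$ and $\kappa_k\Delta_k/m_k$ equals $1/\Delta_k+O(K)$. So $\chi=\nabla_c\ell_o-Hz$ satisfies
$$\sum_l|\chi_l|\tau_l^{\rho-1}\le K\tau_k^{\rho-1}+K\sum_{l}(\delta_l+\delta_{l+1})\tau_l^\rho|z_l|\le K\tau_k^{\rho-1}\le K\lambda_o^{1-\rho}.$$
Apply Lemma \ref{l-green} to the second term of $H^{-1}\nabla_c\ell_o=z+H^{-1}\chi$.
\end{proof}

\begin{lemma}\label{l-der}
Let $W$ be $\epsilon$-admissible for a summary $T$. Then
\begin{equation}\label{derT}
|T|\le K,\qquad|\partial_oT|\le K,\qquad|\partial_o\partial_{o'}T|\le K\sqrt{\lambda_o\lambda_{o'}} .
\end{equation}
The leverages are locally Lipschitz in the masses. Along the mass at $o'$, almost everywhere,
\begin{equation}\label{derlev}
|\partial_{o'}\log\lambda_o|\le K\lambda_{o'} .
\end{equation}
In the unrestricted version these bounds hold with $K=\exp(C\sqrt\Lambda)$.
\end{lemma}

\begin{proof}
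Let $o,o'$ be at levels $k,k'$. Write $u=u^o$, $v=u^{o'}$ and $N=\sqrt{\lambda_o\lambda_{o'}}$. For any observation $o''$, at level $l$, Lemma \ref{l-resp} with $\rho=1/2$ gives
\begin{equation}\label{cross}
|u|_{o''}+|\tilde u_l|\le K\sqrt{\lambda_o\lambda_{o''}},
\end{equation}
and likewise for $v$.

{\it Summaries (a) and (b).} In case (b), $T$ is locally constant unless $c(y)=c_l$ is finite, and then
\begin{equation}\label{ftau}
f(c_l-\beta^Tx)\le K\tau_l .
\end{equation}
This is clear for central $y$. If $s'$ is bounded, integration of $(s^2)'=2ss'$ from $z_0$ gives $s(z)^2\le C\log\{f(z_0)/f(z)\}$. Thus $|s|\le C\sqrt\Lambda$ within distance $2R$ of $\bar c_l$, and $f(c_l-\beta^Tx)\le\exp(C\sqrt\Lambda)f(\bar c_l)$. Since $f(\bar c_l)\le3K_0\tau_l$, (\ref{ftau}) holds for every $y$ with the larger $K$.

View $T$ as a function of $\theta$, and put $g=\Hh^{-1}\nabla T$. Lemma \ref{l-green}, (\ref{block}) and (\ref{ftau}) give $\|g\|_0\le K$. Hence $\partial_oT=\nabla\ell_o[g]=O(K)$. Differentiating the likelihood equation twice yields
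$$\partial_o\partial_{o'}T=\nabla^2T[u,v]+\nabla^2\ell_o[g,v]+\nabla^2\ell_{o'}[g,u]+W\nabla^3\ell[g,u,v].$$
The first term vanishes in case (a). In case (b) it is $O(KN)$, by (\ref{ftau}), $|f'|\le Kf$ and Lemma \ref{l-resp}. The remainders in (\ref{split}) contribute $O(KN)$, by (\ref{cross}) and (\ref{meanlev}). The singular parts contribute
$$-g_k'v_k'-g_{k'}'u_{k'}'+2\sum_lm_lg_l'u_l'v_l' .$$
Only narrow levels occur in this expression. Substitute $u_l'=\tilde u_l+1_{l=k}/m_k$ and $v_l'=\tilde v_l+1_{l=k'}/m_{k'}$. The term $g_k'1_{k=k'}/m_k$ appears with coefficient $-1-1+2=0$. What is left is
\begin{equation}\label{cancel}
g_k'\tilde v_k+g_{k'}'\tilde u_{k'}+2\sum_lm_lg_l'\tilde u_l\tilde v_l ,
\end{equation}
which is $O(KN)$ by (\ref{cross}) and (\ref{meanlev}).

{\it Summary (c).} By the envelope theorem,
\begin{align}
\partial_oT&=\ell_o-\log m_k-T,\label{derG}\\
\partial_o\partial_{o'}T&=\nabla\ell_o[v]-1_{k=k'}/m_k+1-\partial_oT-\partial_{o'}T .\nonumber
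\end{align}
On a narrow level, $\ell_o=\log\Delta_k+O(K)$ and $|\log(\Delta_k/m_k)|\le K$ by (\ref{scales}). On a wide level, $|\ell_o|\le K$ and $\pi_k\le Km_k$. Indeed $\pi_k=m_k$ on the extreme levels, and on the other wide levels $\pi_k\le m_k+\tau_k\le m_k+Cq_k\le Km_k$. Thus $|\ell_o-\log m_k|\le K$ in all cases, which bounds $T$ and $\partial_oT$. By (\ref{split}), (\ref{cross}) and the bound $1/m_k\le K/\pi_k$ on wide levels,
\begin{equation}\label{hat}
\nabla\ell_o[u^{o'}]=1_{k=k'}/m_k+O(KN).
\end{equation}
This completes the proof of (\ref{derT}).

{\it Leverages.} We have $\partial_{o'}t_l=1_{k'\le l}-t_l$. So the logarithmic derivatives of $t_l$ and $1-t_l$, and hence those of $\tau_l$ and $\pi_l$, are at most $1/\pi_{k'}$ in absolute value. The factor $A_o\wedge1$ is locally constant unless $A_o<2$. In that case the level is wide, and (\ref{derAB}) bounds the partial derivatives of $\log A_o$ in $(a,b)$ by $K$. Lemma \ref{l-resp} with $\rho=0$ then gives $|\partial_{o'}\log A_o|\le K\lambda_{o'}$. The same holds for $B_o$, and (\ref{derlev}) follows.
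\end{proof}

\subsection{Deleting one or two observations}

For a sample, write $\hat T=T(\Pn)$. Let $\hat T_{-i}$ and $\hat T_{-ij}$ be the values obtained after deleting observation $i$, or observations $i$ and $j$. Put
$$D_i\hat T=\hat T-\hat T_{-i},\qquad D_iD_j\hat T=\hat T-\hat T_{-i}-\hat T_{-j}+\hat T_{-ij},\qquad \hat\xi_i=\partial_{O_i}T(\Pn).$$
Since $T$ does not depend on the total mass, $\sum_i\hat\xi_i=0$. In cases (a) and (b), $\hat\xi_i=\nabla T^T\Hh^{-1}\nabla\ell_{O_i}$, so that $\hat\sigma^2=n^{-1}\sum_i\hat\xi_i^2$ is the usual sandwich variance. Let $\lambda_i$ be the leverage of $O_i$ under $\Pn$. The following result is deterministic, and it allows a deletion to remove a level.

\begin{theorem}\label{th-loo}
Assume (L). For every sample of size $n\ge n_0$ with $|X_i|\le 1$ whose empirical distribution is $\epsilon$-admissible for $T$,
\begin{gather}
|\hat T|+|\hat\xi_i|+n|D_i\hat T|\le K_n,\label{S1}\\
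|nD_i\hat T-\hat\xi_i|\le K_n\lambda_i/n,\qquad n^{-1}\sum_i\lambda_i\le K_n,\label{S2}\\
\sum_{i\ne j}(D_iD_j\hat T)^2\le K_n/n^2 .\label{S3}
\end{gather}
\end{theorem}

\begin{proof}
Give observations $i$ and $j$ the weights $u/n$ and $v/n$, where $u,v\in(0,1]$ are now scalars, and leave the other weights at $1/n$. After normalization these measures are $\epsilon/2$-admissible, and $\Lambda\le1+\log\{n/(uv)\}$. Their total mass exceeds $1/2$, so Lemma \ref{l-der} applies with $K=C[\log\{n/(uv)\}]^C$, or with its unrestricted counterpart.

{\it Continuity at zero weight.} Let such measures $W$ decrease to $W^0$. By Lemma \ref{l-beta}, the fits have limit points if thresholds are allowed to coincide or to be infinite. Since $\ell\le0$,
$$W^0\ell\{\theta(W)\}\ge W\ell\{\theta(W)\}\ge W\ell(\theta)\longrightarrow W^0\ell(\theta)$$
for every $\theta$ with finite, strictly increasing thresholds. So the maximal values converge, and each limit point maximizes $W^0\ell$. A maximizer gives an empty interval to a level of mass zero, since otherwise the interval of a nearest occupied level could be enlarged. It is therefore the unique fit to $W^0$. The argument is the same with $\beta$ fixed. Thus $T$ is continuous as the weights decrease to zero.

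{\it Change of the leverages.} Fix $u,v$, and let $K_1$ be a value of $K$ for which (\ref{derlev}) holds along the paths below. Suppose that the weight of $j$ is lowered from $1/n$ to $v/n$, and let $\lambda$ be its leverage at the start of this move. Then:
\begin{enumerate}
\item[(i)] if $\lambda\le n/(2K_1)$, every leverage is multiplied by at most 3;
\item[(ii)] in all cases, the leverage of $j$ is multiplied by at most $K/v$.
\end{enumerate}
For (i), the reciprocal of the leverage of $j$ has derivative at most $K_1$ in absolute value. That leverage thus stays below $n/K_1$, and each $\log\lambda_o$ changes by at most one. For (ii), if (i) does not apply, compare $\lambda>n/(2K_1)$ with the final leverage, which is at most $Kn/v$ by (\ref{meanlev}). The same statements hold for $i$ and $u$.

{\it One deletion.} Let $\varphi(u)$ be the value of $T$ when $v=1$. Then $|\varphi'(u)|\le K/n$, and $|\varphi''(u)|\le K\lambda_i/(n^2u)$ by (ii). Now
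$$D_i\hat T=\int_0^1\varphi'(u)\,du=\frac{\hat\xi_i}n-\int_0^1u\varphi''(u)\,du .$$
This proves (\ref{S1}) and (\ref{S2}); the bound on the mean leverage is (\ref{meanlev}).

{\it Two deletions.} Let $\lambda_i^{ij}$ and $\lambda_j^{ij}$ be the leverages at the weights $(u/n,v/n)$. Call $i$ heavy if $\lambda_i>n/(6K_1)$. There are at most $K$ heavy observations. If neither $i$ nor $j$ is heavy, two uses of (i) give $\lambda_i^{ij}\lambda_j^{ij}\le81\lambda_i\lambda_j$.

If $i$ is heavy, use $\lambda_i^{ij}\le Kn/u$, and lower its weight first. At that stage the other leverages sum to at most $Kn$, by (\ref{meanlev}). Hence (ii) gives $\sum_{j\ne i}\lambda_j^{ij}\le Kn/v$. The case of a heavy $j$ is symmetric. Altogether,
$$\sum_{i\ne j}\lambda_i^{ij}\lambda_j^{ij}\le Kn^2/(uv).$$
We have $D_iD_j\hat T=n^{-2}\int_0^1\int_0^1\partial_{O_i}\partial_{O_j}T\,du\,dv$. By (\ref{derT}) and Minkowski's inequality,
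$$\Big\{\sum_{i\ne j}(D_iD_j\hat T)^2\Big\}^{1/2}\le\frac1n\int_0^1\!\!\int_0^1\frac{K}{\sqrt{uv}}\,du\,dv\le\frac{K_n}n .$$
This proves (\ref{S3}).
\end{proof}

\section{Asymptotic distribution}

We now allow any distribution of $Y$. To identify the limit of the estimator, we use the following coarsening $P_\zeta$ of $P$, where $1/\zeta$ is a large integer. Take the quantiles of $Y$ of orders $\zeta,2\zeta,\ldots,1-\zeta$. Partition the line into these points and the remaining open intervals, and merge each of the two unbounded intervals with its endpoint. In case (b), add a cut between $(-\infty,y]$ and $(y,\infty)$. Then replace $Y$ by a fixed point of its cell.

Each cell has probability at most $\zeta$ outside one of its points. Two independent responses are therefore distinct and in the same cell with probability at most $2\zeta$. In particular $\ov(P_\zeta)\ge\ov(P)-2\zeta$.

\begin{theorem}\label{th-main}
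Assume (L). Let $P$ be any distribution with $|X|\le1$ that is $\epsilon$-admissible for a summary $T$. Let $E_n$ be the event that $\Pn$ is $\epsilon/4$-admissible; on it the MLE exists and is unique. Then $\Pr(E_n^c)\le C\exp(-n/C)$. There are a number $T(P)$ and a function $\xi=\xi_P$, with $P\xi=0$ and $P\xi^4\le C$, such that for $n\ge n_0$,
\begin{gather}
\Ee\Big[\Big\{\hat T-T(P)-n^{-1}\sum_{i=1}^n\xi(O_i)\Big\}^21_{E_n}\Big]\le\frac{K_n}{n^2},\label{main1}\\
\Ee\Big[n^{-1}\sum_{i=1}^n\{\hat\xi_i-\xi(O_i)\}^21_{E_n}\Big]\le\frac{K_n}{n}.\label{main2}
\end{gather}
If moreover $\sigma^2=P\xi^2\ge\epsilon$, then, with $\Phi$ the standard normal distribution function,
\begin{equation}\label{main3}
\sup_z\big|\Pr[\sqrt n\{\hat T-T(P)\}/\hat\sigma\le z]-\Phi(z)\big|\le K_nn^{-1/3}.
\end{equation}
If $P$ has finitely many levels, $T(P)$ is the summary of the fit to $P$, and $\xi(o)=\partial_oT(P)$. In general, $T(P_\zeta)\to T(P)$ and $\xi_{P_\zeta}\to\xi_P$ in $L^2(P)$ as $\zeta\to0$. All the constants depend only on $(F,d,\epsilon)$.
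\end{theorem}

\begin{proof}
Let $T_n=\hat T$ if $\Pn$ is $\epsilon/8$-admissible, and $T_n=0$ otherwise. Then $|T_n|\le K_n$. In the first two steps we sample from any $\epsilon/2$-admissible distribution $Q$. The bounded differences inequality, applied on a finite net of directions in (\ref{overlap}), gives $\Pr(E_n^c)\le C\exp(-n/C)$. This also holds conditionally on one observation. On $E_n$, the differences of $T_n$ are those of $\hat T$ and satisfy Theorem \ref{th-loo}. The contribution of $E_n^c$ to each expectation below is exponentially small.

{\it The bias.} By exchangeability, (\ref{S2}) and $\sum_i\hat\xi_i=0$,
$$|\Ee T_n-\Ee T_{n-1}|=\Big|\Ee\,n^{-1}\sum_iD_iT_n\Big|\le K_n/n^2 .$$
So $\Ee T_n$ has a limit, which we call $T(Q)$, and
\begin{equation}\label{bias}
|\Ee_QT_n-T(Q)|\le K_n/n .
\end{equation}

{\it The linear term.} Write the Hoeffding decomposition as
\begin{equation}\label{hoef}
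T_n=\Ee T_n+n^{-1}\sum_i\xi_n(O_i)+R_n,\qquad \xi_n(o)=n\{\Ee(D_1T_n\mid O_1=o)-\Ee D_1T_n\}.
\end{equation}
By (\ref{S1}), $|\xi_n|\le K_n$. Let $\Ee_i$ denote integration over $O_i$. The orthogonal projection $(1-\Ee_i)(1-\Ee_j)$ has the same effect on $T_n$ as on $D_iD_jT_n$. Each Hoeffding component of order at least two is retained by at least one such projection. Hence, by (\ref{S3}),
\begin{equation}\label{rem}
\Ee R_n^2\le\sum_{i<j}\Ee(D_iD_jT_n)^2\le K_n/n^2 .
\end{equation}
The Efron--Stein inequality, applied conditionally on $O_1$, gives
$$\Ee\,{\rm var}(nD_1T_n\mid O_1)\le n^2\sum_{j>1}\Ee(D_1D_jT_n)^2\le K_n/n .$$
The conditional mean of $nD_1T_n$ is $\xi_n(O_1)+O(K_n/n)$. On $E_n$, (\ref{S1}) and (\ref{S2}) give $(nD_iT_n-\hat\xi_i)^2\le K_n\lambda_i/n$. It follows that
\begin{equation}\label{xihat}
\Ee[\{\hat\xi_1-\xi_n(O_1)\}^21_{E_n}]\le K_n/n .
\end{equation}

{\it Convergence of $\xi_n$.} From now on $\xi_n$ and $R_n$ are taken under $P$. Let $n\le m\le2n$, and let $\phi$ satisfy $P\phi=0$, $|\phi|\le1$ and $P\phi^2\le1/n$. The distribution $Q=(1+\phi)P$ is $\epsilon/2$-admissible for $n\ge n_0$. By (\ref{rem}) and the Cauchy--Schwarz inequality,
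$$|\Ee_QR_m|\le(\Ee_PR_m^2)^{1/2}(1+1/n)^{m/2}\le K_n/n .$$
Take the $Q$-expectation of (\ref{hoef}) at sample size $m$, and use (\ref{bias}) for both $P$ and $Q$. We obtain $P(\xi_m\phi)=T(Q)-T(P)+O(K_n/n)$. Thus $\eta=\xi_m-\xi_n$ satisfies $|P(\eta\phi)|\le K_n/n$. If $\eta\ne0$, choose
$$\phi=\eta/\max(\|\eta\|_\infty,\sqrt n\|\eta\|_2).$$
Since $\|\eta\|_\infty\le K_n$, this gives $\|\eta\|_2\le K_nn^{-1/2}$, and hence $\|\eta\|_4\le K_nn^{-1/4}$. Summing over dyadic sample sizes, $\xi_n$ converges to a function $\xi$ with $\|\xi_n-\xi\|_2\le K_nn^{-1/2}$ and $\|\xi\|_4\le C$. Now (\ref{main1}) follows from (\ref{bias})--(\ref{rem}), and (\ref{main2}) from (\ref{xihat}). By (\ref{main1}), the limits $T(P)$ and $\xi$ do not depend on the choice of $\epsilon$.

{\it Studentization.} If $\sigma^2\ge\epsilon$, then (\ref{main2}) and $P\xi^4\le C$ give $\Ee\{(\hat\sigma-\sigma)^21_{E_n}\}\le K_n/n$. Consider $|\hat\sigma-\sigma|$ and $\sqrt n$ times the absolute remainder in (\ref{main1}). By Chebyshev's inequality, both are at most $n^{-1/3}$ outside an event of probability $K_nn^{-1/3}$. The Berry--Esseen theorem for $\sum_i\xi(O_i)$ then yields (\ref{main3}).

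{\it Identification.} Suppose that $P$ has finitely many levels. All of them are eventually observed, and we have a smooth concave estimating problem of fixed dimension with a nonsingular Hessian. The standard theory of M-estimators \citep[Chapter 5]{vdV98} gives a linear expansion around the fit to $P$, with influence function $\partial_oT(P)$. It must coincide with (\ref{main1}).

For general $P$, apply the preceding steps with $\epsilon/2$ to both $P$ and $P_\zeta$. With probability at least $1-n^2\zeta$, coarsening changes neither the order nor the ties of the sample, and so does not change $T_n$. For every $n\ge n_0$ it follows that
\begin{equation}\label{coarse}
|T(P)-T(P_\zeta)|\le K_n(n^{-1}+n^2\zeta),\qquad\|\xi_P-\xi_{P_\zeta}\|_2\le K_n(n^{-1/2}+n^2\zeta^{1/2}).
\end{equation}
Let $\zeta\to0$ and then $n\to\infty$.
\end{proof}

The bounds are uniform in $P$. They therefore hold when the distribution changes with $n$, and in particular when the number of levels grows at any rate.

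\section{Particular cases}

\subsection{Well specified model: efficiency and likelihood ratio tests}

Suppose that $Y$ is a nondecreasing function of $Z=\beta_0^TX+U$, where $U$ has distribution $F$ and is independent of $X$. The threshold model then holds with some function $c^*$. Let $h$ be a bounded Lipschitz function. Consider the submodel with parameters $\beta_0+te$ and $c^*+th(c^*)$, in which infinite values of $c^*$ are left unchanged. Its score at $t=0$ is
$$S_{e,h}=\Ee(M_{e,h}\mid X,Y),\qquad M_{e,h}=\{e^TX-h(Z)\}s(U)+h'(Z).$$
The efficient information $I_P$ is defined by $e^TI_Pe=\inf_h\Ee S_{e,h}^2$. By the convolution theorem \citep[Theorem 25.20]{vdV98}, no regular estimator of $\beta_0$ has an asymptotic variance smaller than $I_P^{-1}$. Let $\hat I=I(\hat\beta,\Pn)$. Then $(n\hat I)^{-1}$ is the $\beta$ block of the inverse observed information.

\begin{theorem}\label{th-eff}
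Assume (L), and fix $R_0>1$. Consider all the well specified distributions such that $|X|\le1$, $|\beta_0|\le R_0$, the eigenvalues of ${\rm var}(X)$ are at least $1/R_0$, and no value of $Y$ has probability above $1-1/R_0$. Their overlap is at least some $\epsilon(F,R_0)>0$, and for summaries (a) and (b) the limit $T(P)$ is the true value. Uniformly over these distributions:
\begin{enumerate}
\item[(i)] the eigenvalues of $I_P$ lie in $[1/C,C]$, and $\sqrt n\,I_P^{1/2}(\hat\beta-\beta_0)$ converges in distribution to a standard normal vector;
\item[(ii)] $\hat I-I_P\to0$ in probability;
\item[(iii)] the likelihood ratio statistic of a true hypothesis consisting of $j$ independent linear restrictions on $\beta$ converges in distribution to $\chi^2_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
The quantile $y^*$ of $Y$ of order $1/(2R_0)$ satisfies $1/(2R_0)\le\Pr(Y\le y^*)\le1-1/(2R_0)$. So $c^*(y^*)$ is bounded, and $\Pr(Y_1\le y^*<Y_2\mid X_1,X_2)$ is bounded below, in terms of $F$ and $R_0$. Also $\Ee\{e^T(X_1-X_2)\}_+\ge{\rm var}(e^TX)/2$ for $|e|=1$. This bounds the overlap. Each $P_\zeta$ follows a threshold model with the same $\beta_0$, so its fit is the true parameter. Theorem \ref{th-main} then identifies $T(P)$.

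(i) Write $I_\zeta=I(\beta_0,P_\zeta)$. By the information identity, $I_\zeta$ is the efficient information of the coarsened model, and the influence function of $\hat\beta$ under $P_\zeta$ has variance $I_\zeta^{-1}$. We claim that, for $|e|=1$,
\begin{equation}\label{infgap}
0\le e^T(I_P-I_\zeta)e\le K\zeta^{1/2},\qquad K=C\{\log(1/\zeta)\}^C .
\end{equation}
The scores of the coarsened model are the conditional expectations $\bar S_{e,h}$ of $S_{e,h}$ given $X$ and the cell of $Y$. This gives the lower bound.

For the upper bound, note that both extreme levels of $P_\zeta$ have probability at least $\zeta$. Take its least favourable direction (\ref{lfd}). Interpolate it linearly between the thresholds and extend it by constants. The resulting function $h$ satisfies $|h|+|h'|\le K$ and $\Ee\bar S_{e,h}^2=e^TI_\zeta e$. It is thus enough to bound $\Ee(S_{e,h}-\bar S_{e,h})^2$.

A cell reduced to one point contributes zero. On any other interior cell, $M_{e,h}$ varies by at most $K\delta_k$ as a function of $Z$, and the cell has probability at most $\zeta$. These cells contribute at most $K\zeta$ in total. On an extreme cell, compare $S_{e,h}$ with its value at the endpoint of the cell if that point is an atom, and with zero otherwise. This function of $X$ is bounded by $K$, because $r$ is monotone in its endpoints. The rest of the cell has probability at most $\zeta$, and $\Ee S_{e,h}^4\le K$ by (\ref{link}). So the extreme cells contribute at most $K\zeta^{1/2}$, and (\ref{infgap}) is proved.

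By Theorem \ref{th-main}, the influence function under $P$ has variance $\lim I_\zeta^{-1}=I_P^{-1}$. Lemma \ref{l-flux} bounds $I_P$ below, and the choice $h=0$ bounds it above. Now (\ref{main1}) and Lyapunov's theorem give (i).

(ii) The second derivative of $G_\beta(W)$ in a unit direction $e$ is $-e^TI(\beta,W)e$. The threshold components of $\Hh h^e$ vanish, so the third derivative is $W\nabla^3\ell[h^e,h^e,h^e]$. By (\ref{lfd}) and (\ref{split}), it is $O(K_n)$ on $|\beta|\le R$. This holds for $W=\Pn$ on $E_n$, and for $W=P_\zeta$ with $\zeta=n^{-3}$.

For each $\beta$, Theorem \ref{th-main} and (\ref{coarse}) give $G_\beta(\Pn)-G_\beta(P_\zeta)=O_p(K_nn^{-1/2})$, with uniform bounds. Take second differences at $\beta_0$ with step $n^{-1/6}$ in finitely many directions. We obtain $I(\beta_0,\Pn)-I_\zeta=O_p(K_nn^{-1/6})$. The third derivative bound also gives $\hat I-I(\beta_0,\Pn)=O_p(K_nn^{-1/2})$. With (\ref{infgap}), this proves (ii).

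(iii) On $E_n$ and for $|\beta|\le R$, the same bound gives
$$2n\{G_{\hat\beta}(\Pn)-G_\beta(\Pn)\}=n(\beta-\hat\beta)^T\hat I(\beta-\hat\beta)+O(K_nn|\beta-\hat\beta|^3).$$
The restricted maximizer has a likelihood at least that of $\beta_0$. By concavity it lies within $O_p(n^{-1/2})$ of $\hat\beta$. The statistic is therefore the minimum of the quadratic form over the hypothesis, up to $o_p(1)$. The limit follows from (i) and (ii).
\end{proof}

\subsection{Case of assessment by CRPS}

Let $\nu$ be a probability measure on the line, and take as assessment loss the weighted CRPS \citep[see][]{Gne07},
$$\psi(\theta,O)=\int\big[F\{c(y)-\beta^TX\}-1_{Y\le y}\big]^2\,\nu(dy).$$
The leave-one-out criterion is $\CV=n^{-1}\sum_i\psi(\hat\theta_{-i},O_i)$. With the estimating loss $-\ell$, the criterion of \citet{Com12} reads
\begin{equation}\label{uacv}
\UACV=\frac1n\sum_{i=1}^n\psi(\hat\theta,O_i)-\frac1{n(n-1)}\sum_{i=1}^n\nabla\psi(\hat\theta,O_i)^T\Hh^{-1}\nabla\ell_{O_i}(\hat\theta).
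\end{equation}

\begin{corollary}\label{c-crps}
Assume (L), $|X|\le1$ and $n\ge n_0$. Either $\nu$ is carried by central values, for $\Pn$ in (i) and for $P$ in (ii), or $s'$ is bounded and the unrestricted version is used.
\begin{enumerate}
\item[(i)] For every sample with $\ov(\Pn)\ge\epsilon$, $\ |\CV-\UACV|\le K_n/n^2$.
\item[(ii)] Under the assumptions of Theorem \ref{th-eff}, the expected assessment risk of the MLE exceeds that of the true distribution by at most $C/n$. Any predictive distribution may be used when the MLE is not defined.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{th-loo} to the summary $F\{c(y)-\beta^Tx\}$ at $x=X_i$. Deleting observation $i$ changes it by $-\hat\xi_i/n+O(K_n\lambda_i/n^2)$, and this change is $O(K_n/n)$. The leverages do not depend on $(x,y)$. Expand the square, integrate over $\nu$ and average over $i$. Replacing $n^2$ by $n(n-1)$ in the correction costs $O(K_n/n^2)$. This proves (i).

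The excess risk is the mean squared error of the fitted probability, integrated over $\nu$ and over the distribution of $X$. By (\ref{main1}) and $P\xi^2\le C$, this error is at most $C/n$ for each $(x,y)$.
\end{proof}

Under these conditions, a continuous approximation can improve on the CRPS risk of a well specified threshold model by at most $C/n$, however many parameters it saves.

\subsection{Cross entropy and the tracking interval}

Take $\psi=-\ell$ in (\ref{uacv}), and let $L$ be the number of observed levels. If $\ov(\Pn)\ge\epsilon$, then (\ref{hat}) and (\ref{meanlev}) give
\begin{equation}\label{tic}
\UACV=-\sum_km_k\log m_k-G(\Pn)+\frac{L+O(K_n)}{n-1}.
\end{equation}
The trace correction thus counts the levels up to a polylogarithmic error, even in a misspecified model.

Consider two threshold models for the same response, which may differ in their links and covariates. Write $G^{(1)},G^{(2)}$ for their gains, and $\xi^{(1)},\xi^{(2)}$ for the corresponding influence functions. The MLE gives probability zero to unobserved values, so its expected cross entropy is infinite. We therefore take as target
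$$\Delta(P)=G^{(2)}(P)-G^{(1)}(P).$$
With finitely many levels, this is the difference between the cross entropies of the best approximations to $P$ in the two models. In general it is the limit of that difference along the coarsenings $P_\zeta$. Let $\hat\omega^2$ be the empirical variance of the differences between the two fitted individual loglikelihoods.

\begin{corollary}\label{c-track}
Suppose that both links satisfy (L), and that both covariate vectors are bounded by one and have overlap at least $\epsilon$. Suppose also that $P(\xi^{(1)}-\xi^{(2)})^2\ge\epsilon$. For $z>0$ and $n\ge n_0$, the tracking interval
$$\UACV^{(1)}-\UACV^{(2)}\pm z\,\hat\omega/\sqrt n$$
covers $\Delta(P)$ with probability $2\Phi(z)-1+O(K_nn^{-1/3})$, uniformly in $P$.
\end{corollary}

\begin{proof}
The marginal entropy and the term $L/(n-1)$ in (\ref{tic}) are common to the two models. Outside an event of exponentially small probability, the centre of the interval is therefore $G^{(2)}(\Pn)-G^{(1)}(\Pn)+O(K_n/n)$. By (\ref{derG}), $\hat\omega^2=n^{-1}\sum_i(\hat\xi_i^{(1)}-\hat\xi_i^{(2)})^2$. Subtract the two expansions in (\ref{main1}), and likewise in (\ref{main2}), and repeat the studentization step of Theorem \ref{th-main}.
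\end{proof}

\section{Conclusion}

With bounded covariates, a link satisfying (L) and an overlap bounded below, inference on the regression coefficients of a threshold model needs no restriction on the number of levels. Rare levels need not be pooled, and the tails of a continuous response need not be collapsed. The reason is the cancellation leading to (\ref{cancel}), which removes the terms of order $1/m_k$ from the second derivative of the fit. The same calculation extends UACV for the CRPS, and the tracking interval between two threshold models, to as many parameters as observations, under the conditions of Corollaries \ref{c-crps} and \ref{c-track}.

We have not optimized the powers of $\log n$, nor the exponent $1/3$ in (\ref{main3}). The results do not cover unbounded covariates, a growing number of covariates, links that are not log-concave, or the random effects used for repeated measurements.

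\end{document}
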